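# Distributed ADMM in Digraphs Beyond the $O(1/k)$ Rate: Linear and Optimal Superlinear Convergence for Almost All Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of $n$ closed proper convex functions on $\mathbb R^p$ by the nodes of a strongly connected digraph. Jiang and Charalambous proved that ADMM with finite-time exact averaging has Lagrangian gap at most $\Delta/k$ after $k$ iterations. We strengthen this theorem without assuming smoothness, strong convexity or any other structure. First, suppose arbitrary costs are translated and tilted by Gaussian vectors of standard deviation $\sigma$. Then the unmodified algorithm converges linearly from its first iteration. With probability $1-\delta$, its condition number is $O(1+\sqrt{np}\,R/(\sigma\delta))$, where $R$ bounds the initial distance, and this estimate is sharp in every parameter. Second, we give a fully distributed algorithm with the same number of communication rounds per iteration. It keeps the bound $\Delta/k$ on every problem, and on almost every problem its gap is eventually below $k^{-k/16}$. Finally, we show that no algorithm has an almost-everywhere rate better than $k^{-O(k)}$, even for smooth and strongly convex costs.

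## I. Introduction

### A. Motivation

Many estimation and learning tasks ask the nodes of a directed network to minimize $f_1+\dots+f_n$, where the convex cost $f_i$ is private to node $i$. Jiang and Charalambous [1] solve this problem by the alternating direction method of multipliers (ADMM). They compute the global average needed in each iteration by a finite-time protocol that uses no global information.

Their main theorem [1, Theorem 2] needs only convexity and a saddle point. It bounds the Lagrangian gap of the ergodic average by $\Delta/k$, where $\Delta$ measures the initial distance to the saddle point. For a faster rate they add differentiability and strong convexity. We show that the slow rate is confined to a negligible set of problems, and we determine the best rate attainable outside such a set.

### B. Related Work

*Worst-case rates.* The ergodic $O(1/k)$ rate of ADMM goes back to He and Yuan [2]. For digraphs it was obtained with approximate averaging in [3] and with exact averaging in [1]. The exact worst-case ergodic rate of the underlying Douglas–Rachford splitting is known [4], and in high dimension the order $1/k$ cannot be improved [5], [6]. In fixed dimension, cutting-plane methods achieve $e^{-\Theta(k/p)}$ for Lipschitz costs [7]; see [8] for recent sharp bounds.

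*Linear rates.* ADMM converges linearly for smooth strongly convex costs [9], for piecewise linear-quadratic costs [10], and under error bounds, studied recently for conic programs in [11]. Rockafellar [12] related the linear convergence of the proximal point method to Mignot's theorem [13] that monotone operators are differentiable almost everywhere. With Spingarn's partial inverse [14], this already gives generic linear convergence qualitatively, but with no bound on the rate. The polynomial bounds known to us, in the smoothed sense of [15] or on average, concern matrix games [16] and linear programs [17].

*Superlinear rates.* Newton-type acceleration of splitting methods has been analyzed under regularity assumptions at the solution [18]. Quasi-Newton methods attain rates $k^{-\Theta(k)}$ for strongly convex costs with Lipschitz Hessians [19]. Average-case root finding for smooth scalar functions is treated in [20]. We know of no such rate for general convex costs.

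### C. Our Contributions

"Almost every problem" has the following meaning. Take arbitrary closed proper convex costs, translate each one, and add a linear term to each. The statement must hold for Lebesgue-almost all translations and linear terms.

1. We prove a global linear rate for the unmodified algorithm of [1], with an explicit polynomial tail bound on its condition number (Theorem 1). The tail bound is sharp up to an absolute constant (Proposition 1). It rests on a quantitative form of Mignot's theorem with the optimal dependence on the dimension (Lemma 1).
2. We propose an algorithm that has the guarantee $\Delta/k$ of [1] on every problem, and gap at most $k^{-k/16}$ for large $k$ on almost every problem (Theorem 2). This is faster than every linear rate, including that of cutting-plane methods. The exponent does not depend on $n$, $p$ or the costs.
3. We prove that the order $k\log k$ of this exponent is optimal among all algorithms that use gradient or proximal evaluations (Theorem 3).

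We do not improve the worst-case order $1/k$. The superlinear bound is asymptotic: the iteration from which it holds depends on the problem and on the random choices of the algorithm.

### D. Organization

Section II collects background, and Section III states the problem. Section IV describes the algorithms, and Section V proves the upper bounds. Section VI gives the two examples that establish the lower bounds, and Section VII concludes.

## II. Notation and Preliminaries

### A. Notation

Put $N=np$ and write $u=(u_1,\dots,u_n)\in\mathbb R^N$, with $u_i\in\mathbb R^p$ stored at node $i$. Norms are Euclidean for vectors and spectral for matrices. The consensus subspace is $\mathcal C=\{u:u_1=\dots=u_n\}$. Its orthogonal projector is $\Pi$, and $\Pi^\perp=I-\Pi$. We write $\phi_s$ for the density of $\mathcal N(0,s^2I)$, $\gamma$ for the standard Gaussian measure, and $\Phi$ for the standard normal distribution function.

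### B. Finite-Time Exact Averaging

We use the protocol of [1] as a black box. In a first run, which may use random initial values, the nodes learn certain coefficients and a common stopping time without global information. Each later call takes a fixed number of communication rounds and gives every node the exact average of one vector per node. As in [1], arithmetic is exact.

A *step* consists of at most one proximal evaluation per node, followed by at most one averaging call on vectors in $\mathbb R^p$. One iteration of [1] is one step. One step also gives all nodes the number $\|u\|/\sqrt n$.

### C. Monotone Operators

We use the following standard facts [21]. Let $A$ be maximal monotone on $\mathbb R^N$, and set $T=(I+A)^{-1}$ and $W=I-T$.

- The maps $T$, $W$ and $I-2W$ are defined everywhere and nonexpansive, and $W(u)\in A(Tu)$.
- The zeros of $A$ form a convex set. If $u^*$ is a zero, then $T^lu$ converges to a zero, $\|W(T^lu)\|$ is nonincreasing in $l$, and
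$$\|W(T^lu)\|\le\|u-u^*\|/\sqrt{l+1}.\tag{1}$$
- Adding to $A$ the normal cone of a ball whose interior meets $\operatorname{dom}A$ preserves maximal monotonicity.

### D. Two Classical Inequalities

*Hopf's maximal inequality* [22]. Let $U$ be a Markov operator with invariant probability measure $\gamma$. For $0\le\psi\in L^1(\gamma)$ and $\alpha>0$,
$$\gamma\Big\{\sup_{m\ge1}\frac1m\sum_{l=0}^{m-1}U^l\psi>\alpha\Big\}\le\frac1\alpha\int\psi\,d\gamma.\tag{2}$$

*Lieder's bound* [23]. Let $S$ be nonexpansive with fixed point $u^*$, and let $y^{l+1}=\frac1{l+2}y^0+\frac{l+1}{l+2}Sy^l$. Then
$$\|y^l-Sy^l\|\le2\|y^0-u^*\|/(l+1).\tag{3}$$

## III. Problem Formulation

The $n\ge2$ nodes of a strongly connected digraph minimize $\sum_if_i(x)$. With $F(X)=\sum_if_i(x_i)$ and $\iota_{\mathcal C}$ the indicator function of $\mathcal C$, the Lagrangian is
$$L(X,z,\lambda)=F(X)+\iota_{\mathcal C}(z)+\lambda^{\top}(X-z).$$
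We keep the two assumptions that [1] places on the costs.

**Assumption 1.** Each $f_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex.

**Assumption 2.** $L$ has a saddle point $(X^*,z^*,\lambda^*)$. Equivalently, $X^*=z^*\in\mathcal C$, $\lambda^*\in\mathcal C^\perp$ and $-\lambda^*\in\partial F(X^*)$.

The gap
$$\Gamma(X)=L(X,z,\lambda^*)-L(X^*,z^*,\lambda^*)=F(X)-F(X^*)+\lambda^{*\top}(X-X^*)\ge0$$
does not depend on $z\in\mathcal C$. Fix a penalty $\rho>0$ and a starting point $z^0\in\mathcal C$, $\lambda^0\in\mathcal C^\perp$, for example zero. The theorem of [1] reads
$$\Gamma\Big(\frac1k\sum_{s=1}^kX^s\Big)\le\frac\Delta k,\qquad \Delta=\frac{\|\lambda^*-\lambda^0\|^2}{2\rho}+\frac\rho2\|X^*-z^0\|^2.\tag{4}$$

Given arbitrary closed proper convex functions $h_1,\dots,h_n$, we consider the family of problems
$$f_i(x)=h_i(x+b_i)-\rho\,a_i^{\top}x,\qquad(a,b)\in\mathbb R^N\times\mathbb R^N.\tag{5}$$
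Every problem belongs to such a family. Our algorithms see only the $f_i$ and do not perturb them.

## IV. Main Results

### A. ADMM as a Fixed-Point Iteration

The iteration of [1] is
$$X^{k+1}=P(z^k-\lambda^k/\rho),\quad z^{k+1}=\Pi(X^{k+1}+\lambda^k/\rho),\quad\lambda^{k+1}=\lambda^k+\rho(X^{k+1}-z^{k+1}),$$
where $P(u)_i=P_i(u_i)=\operatorname{prox}_{f_i/\rho}(u_i)$. It keeps $z^k\in\mathcal C$ and $\lambda^k\in\mathcal C^\perp$. In the variable $u^k=z^k-\lambda^k/\rho$ it becomes $u^{k+1}=Tu^k$, with
$$Tu=\Pi P(u)+\Pi^\perp(u-P(u)),\qquad W(u)=u-Tu=P(u)+\Pi(u-2P(u)).$$
Evaluating $W$ takes one step. As observed in [14], $T=(I+A)^{-1}$ for the maximal monotone operator $A$ with graph
$$\{(\Pi X+\Pi^\perp G,\ \Pi G+\Pi^\perp X):\ \rho G\in\partial F(X)\}.\tag{6}$$

The zeros of $A$ are the points $u^*=X^*+G^*$, where $G^*=-\lambda^*/\rho$ comes from a saddle point. With $R_0=\|u^0-u^*\|$ we have $\Delta=\rho R_0^2/2$. For $X=P(u)$ and $G=u-X$, the subgradient inequality gives
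$$\Gamma(P(u))\le\rho\langle G-G^*,X-X^*\rangle=\rho\langle W(u),Tu-u^*\rangle\le\rho\|W(u)\|\,\|u-u^*\|.\tag{7}$$

We define the *condition number*
$$\kappa=\inf\{t\ge1:\ \|u-u^*\|\le t\|w\|\text{ whenever }w\in Au\text{ and }\|u-u^*\|\le R_0\},$$
with $\inf\emptyset=\infty$. No algorithm below needs to know it.

Let $A_0,P_0,W_0$ denote the objects built from the $h_i$ in (5). Put $v=\Pi a+\Pi^\perp b$ and $v'=\Pi b+\Pi^\perp a$. The map $(a,b)\mapsto(v,v')$ is orthogonal. A pair $(X,G)$ is admissible in (6) for the $f_i$ exactly when $(X+b,G+a)$ is admissible for the $h_i$. Hence
$$Au=A_0(u+v')-v,\quad P(u)=P_0(u+a+b)-b,\quad W(u)=W_0(u+a+b)-v.\tag{8}$$

### B. ADMM with Restarts

The following restarted Halpern scheme is known; see, e.g., [24]. We include it because our bound on $\kappa$ determines its complexity up to a logarithm.

**Algorithm 1.** Start from $y^0=u^0$ and iterate
$$y^{l+1}=\tfrac1{l+2}y^0+\tfrac{l+1}{l+2}\big(y^l-2W(y^l)\big).$$
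As soon as $\|W(y^l)\|\le\frac12\|W(y^0)\|$, begin a new stage from $y^l$. Each update takes two steps.

### C. ADMM with Randomized Newton Corrections

For a block-diagonal matrix $Q=\operatorname{diag}(Q_1,\dots,Q_n)$, put $D(Q)=Q+\Pi(I-2Q)$. If $Q$ is the Jacobian of $P$, then $D(Q)$ is the Jacobian of $W$.

Suppose all $Q_i$ are invertible. By substitution, $D(Q)s=w$ is equivalent to
$$s_i=Q_i^{-1}(w_i-\mu),\qquad\Big(\frac1n\sum_iQ_i^{-1}-I\Big)\mu=\frac1n\sum_i(Q_i^{-1}-2I)w_i.\tag{9}$$
The matrix multiplying $\mu$ is obtained in $p$ steps, and it is invertible exactly when $D(Q)$ is. After that, each solve takes one step.

We reuse one finite-difference Jacobian for $p$ corrections, as in Shamanskii's method and in lazy Newton methods [25]. We also move each evaluation point at random, because a general proximal map is much closer to linear in mean square than it is uniformly.

**Algorithm 2.** Each iteration performs one ADMM iteration and one step of the auxiliary process below. The two share a single averaging call on vectors in $\mathbb R^{2p}$.

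The auxiliary process sets $u=u^0$, computes $W(u)$ and its norm, and runs epochs $m=1,2,\dots$. It halts if $W(u)=0$. In epoch $m$, let $r=\|W(u)\|/\sqrt n$ and $\theta=m^{-1/3}$. Each $\xi$ denotes a fresh uniform vector in $[-1,1]^N$, drawn locally.

1. Set $y=u+r\xi$. Node $i$ forms the matrix with columns $(P_i(y_i+re_l)-P_i(y_i))/r$, $l=1,\dots,p$, where $e_l$ are the coordinate vectors. It adds $\zeta_iI$, with $\zeta_i\in[0,1/m]$ chosen so that the result $Q_i$ is invertible.
2. If $D(Q)$ is invertible, set $y^0=u$ and compute, for $l=0,\dots,p-1$,
$$\tilde y^l=y^l+r\theta^l\xi,\qquad y^{l+1}=\tilde y^l-D(Q)^{-1}W(\tilde y^l).$$
3. If $y^p$ is defined and $\|W(y^p)\|\le\frac12\|W(u)\|$, set $u\leftarrow y^p$. Otherwise set $u\leftarrow Tu$. Update $W(u)$, $\|W(u)\|$ and $\|u-u^0\|$.

*Output at iteration $k$.* If the point $u$ of the last completed epoch satisfies
$$\|W(u)\|\le\frac{\|W(u^0)\|}{4k^2}\quad\text{and}\quad\|u-u^0\|\le k\|W(u^0)\|,\tag{10}$$
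output $\hat X^k=P(u)$. Otherwise output the ADMM average $\hat X^k=\frac1k\sum_{s\le k}X^s$.

**Remark 1.** An epoch takes at most $(p+1)+p+2p+5\le10p$ steps. All tests compare norms with one another, so the nodes need not know $n$. Compared with [1], an iteration uses the same number of communication rounds, messages twice as long, and two proximal evaluations per node. The corrections need $O(p^2)$ memory per node.

## V. Convergence Analysis

### A. Linear Convergence Rate

The following lemma is the key estimate. Its volume comparison is in the spirit of the Alexandrov–Bakelman–Pucci method [26]. The use of (2) to avoid dimension-dependent covering constants comes from Stein and Strömberg [27].

**Lemma 1.** *Let $A$ be maximal monotone on $\mathbb R^N$, let $\mathcal K$ be a closed ball of radius $R$, and let $t>0$. Let $E$ be the set of $v$ for which there are $u,u'\in\mathcal K$ and $w$ with*
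$$v\in Au,\qquad w\in Au',\qquad\|u'-u\|>t\|w-v\|.$$
*If $v\sim\mathcal N(0,\sigma^2I)$, then $\Pr(v\in E)\le128\sqrt N\,R/(\sigma t)$.*

*Proof.* The set $E$ is $\sigma$-compact, hence measurable, and we may assume it is nonempty. By translation and scaling, let $\mathcal K$ be centered at $0$ and let $\sigma=1$. After enlarging $R$ by an arbitrarily small amount, $\operatorname{dom}A$ meets the interior of $\mathcal K$.

Put $\varepsilon=16R/t$. We must show that $\gamma(E)\le8\varepsilon\sqrt N$, so we may assume $\varepsilon\sqrt N\le1/8$. With $N_{\mathcal K}$ the normal cone of $\mathcal K$, define
$$B=\frac{16}t(A+N_{\mathcal K})^{-1},\qquad J=(I+B)^{-1}.$$
The operator $B$ is maximal monotone and its values have norm at most $\varepsilon$. Thus $J$ is nonexpansive and $\|Jy-y\|\le\varepsilon$.

*Step 1: $J$ loses little volume.* For any $v$, the map $y\mapsto v+y-Jy$ has a fixed point by Brouwer's theorem, so $J$ is onto. A nonexpansive map does not increase Lebesgue measure. Therefore $\nu(S)=|J^{-1}S|-|S|$, for bounded Borel sets $S$, defines a nonnegative Radon measure.

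We have $\|Jy\|^2\ge\|y\|^2-2\varepsilon\|y\|$. Gaussian concentration for the norm then gives
$$\int\phi_1\,d\nu=\int\phi_1(Jy)\,dy-1\le\int e^{\varepsilon\|y\|}d\gamma(y)-1\le e^{\varepsilon\sqrt N+\varepsilon^2/2}-1\le1.2\,\varepsilon\sqrt N.\tag{11}$$

*Step 2: a pointwise inequality.* Let $g\in Bw$ and $y,c\in\mathbb R^N$, and put $q=y-g-Jy$. Since $y-Jy\in B(Jy)$, monotonicity gives $\langle q,Jy-w\rangle\ge0$. Hence
$$\|y-g-c\|^2\ge\|Jy-c\|^2+2\langle q,w-c\rangle+\|q\|^2\ge\|Jy-c\|^2-\|w-c\|^2.$$
In terms of Gaussian densities,
$$\phi_s(Jy-c)\ge e^{-\|w-c\|^2/(2s^2)}\,\phi_s(y-g-c).\tag{12}$$

*Step 3: near each point of $E$, a fixed fraction of volume is lost.* For $\tau>0$, let $s^2=1-e^{-2\tau}$ and
$$\psi_\tau(v)=\int\phi_s(w-e^{-\tau}v)\,d\nu(w)=\int\phi_s(Jy-e^{-\tau}v)\,dy-1\ \ge0.$$

Fix $v\in E$ with $\|v\|\le1/(4\varepsilon)$, and take $u,u',w$ as in the statement. Then $g=16u/t\in Bv$ and $g'=16u'/t\in Bw$. The number $H=\|g-g'\|$ satisfies
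$$16\|w-v\|<H\le2\varepsilon\le1/4.$$

Let $\tau\in[H^2/32,H^2/8]$ and $c=e^{-\tau}v$. Then
$$\frac{H^2}{17}\le s^2\le\frac{H^2}4,\qquad\|v-c\|\le\tau\|v\|\le\frac H{16},\qquad\|w-c\|\le\frac H8.$$
Apply (12) to both $(v,g)$ and $(w,g')$, take the larger lower bound, and integrate:
$$1+\psi_\tau(v)\ge e^{-17/128}\int\max\{\phi_s(y-g),\phi_s(y-g')\}\,dy=2e^{-17/128}\,\Phi\Big(\frac H{2s}\Big)>1.47.\tag{13}$$
The last inequality uses $H/(2s)\ge1$.

*Step 4: the maximal inequality.* Let $U_\tau$ be the Ornstein–Uhlenbeck operator, with kernel $\phi_s(w-e^{-\tau}v)$. It is a Markov operator and preserves $\gamma$. The semigroup property and Tonelli's theorem give
$$U_\tau\psi_{\tau'}=\psi_{\tau+\tau'},\qquad\int\psi_\tau\,d\gamma=\int\phi_1\,d\nu.$$
By (2) and (11), for every $\tau_0>0$ the set
$$S_{\tau_0}=\Big\{\sup_m\frac1m\sum_{l=1}^m\psi_{l\tau_0}>\frac13\Big\}$$
has Gaussian measure at most $3.6\,\varepsilon\sqrt N$.

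For $v$ as in Step 3, take $m=\lfloor H^2/(8\tau_0)\rfloor$. As $\tau_0\to0$, the fraction of indices $l\le m$ to which (13) applies tends to $3/4$. Since $\frac34\cdot0.47>\frac13$, we have $v\in S_{\tau_0}$ for all small $\tau_0$. By Fatou's lemma, these $v$ form a set of measure at most $3.6\,\varepsilon\sqrt N$.

Finally, Markov's inequality gives $\gamma\{\|v\|>1/(4\varepsilon)\}\le4\varepsilon\sqrt N$. Adding the two bounds completes the proof. ∎

**Theorem 1.** *Consider the unmodified algorithm of [1].*

*(a) Under Assumptions 1 and 2, for all $0\le m<k$,*
$$\Gamma\Big(\frac1{k-m}\sum_{s=m+1}^kX^s\Big)\le\frac{\Delta}{k-m}\,(1+\kappa^{-2})^{-m},\qquad\|u^k-u^*\|^2\le(1+\kappa^{-2})^{-k}R_0^2.$$

*(b) Let the $h_i$ in (5) be arbitrary closed proper convex functions, and let the entries of $a$ and $b$ be independent $\mathcal N(0,\sigma^2)$ variables. For all $R>0$ and $t\ge1$,*
$$\Pr\big(\text{there is a saddle point with }R_0\le R\text{ and }\kappa>t\big)\le\frac{256\sqrt{np}\,R}{\sigma t}.$$
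*In particular, $\kappa<\infty$ for almost every $(a,b)$ for which Assumption 2 holds.*

*Proof.* (a) This is the usual proximal point argument [12]. With $w=W(u^k)\in Au^{k+1}$,
$$\|u^k-u^*\|^2=\|u^{k+1}-u^*\|^2+\|w\|^2+2\langle w,u^{k+1}-u^*\rangle.$$
By (7), the inner product is at least $\Gamma(X^{k+1})/\rho\ge0$. So all iterates stay within $R_0$ of $u^*$, and $\|w\|\ge\|u^{k+1}-u^*\|/\kappa$. Writing $\Delta_k=\frac\rho2\|u^k-u^*\|^2$, we obtain
$$(1+\kappa^{-2})\Delta_{k+1}+\Gamma(X^{k+1})\le\Delta_k.$$
Hence $\Delta_m\le(1+\kappa^{-2})^{-m}\Delta$ and $\sum_{s>m}\Gamma(X^s)\le\Delta_m$. Convexity of $\Gamma$ finishes the proof.

(b) The vectors $v$ and $v'$ in (8) are independent with law $\mathcal N(0,\sigma^2I)$. Condition on $v'$, and let $\mathcal K$ be the ball of radius $2R$ around $u^0+v'$.

If $R_0\le R$ and $\kappa>t$, there is a pair $w\in Au$ with $t\|w\|<\|u-u^*\|\le R$. Both $u^*+v'$ and $u+v'$ lie in $\mathcal K$, and by (8),
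$$v\in A_0(u^*+v'),\qquad v+w\in A_0(u+v').$$
So $v$ lies in the set $E$ of Lemma 1 for $A_0$ and $\mathcal K$, which gives the bound. For the last claim, let $t\to\infty$ for each integer $R$. ∎

**Corollary 1.** *Let $0<\epsilon<1$. Under Assumptions 1 and 2, Algorithm 1 finds $y$ with $\|W(y)\|\le\epsilon R_0$ and $\Gamma(P(y))\le2\epsilon\Delta$ within*
$$\min\{4/\epsilon,\ 4\kappa\lceil\log_2(1/\epsilon)\rceil\}$$
*updates.*

*Proof.* All iterates stay within $R_0$ of $u^*$, since $I-2W$ is nonexpansive and fixes $u^*$. Consider a stage that starts with $\|W(y^0)\|=r$. Then
$$\|y^0-u^*\|\le\|Ty^0-u^*\|+r\le2\kappa r.$$
By (3), the stage has at most $2\|y^0-u^*\|/r\le\min\{2R_0/r,4\kappa\}$ updates. The first $r$ is at most $R_0$, and $r$ at least halves between stages. Sum over the stages with $r>\epsilon R_0$, and apply (7). ∎

**Remark 2.** The case $m=0$ of Theorem 1(a) is (4), and $m=k-1$ bounds the last iterate. Put $\bar\kappa=\max\{1,256\sqrt{np}\,R/(\sigma\delta)\}$. Outside an event of probability $\delta$, whenever $R_0\le R$, ADMM reaches relative gap $\epsilon$ in $O(\bar\kappa^2\log(1/\epsilon))$ iterations. Algorithm 1 needs $O(\bar\kappa\log(1/\epsilon))$. The exceptional null set cannot be removed: for $f_i(x)=x^4$, $\lambda^0=0$ and $z^0\ne0$, ADMM is the proximal point method on $x^4$ and converges sublinearly.

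### B. Superlinear Convergence Rate

We need an $L^2$ case of Dorronsoro's theorem [28], and include its short proof.

**Lemma 2.** *Let $g:\mathbb R^p\to\mathbb R^p$ be Lipschitz, and let $\xi$ be uniform in $[-1,1]^p$. For almost every $y$, the map $g$ is differentiable at $y$ and there are matrices $M_j$ with*
$$\sum_{j\ge0}4^j\,\mathbb E\|g(y+2^{-j}\xi)-g(y)-2^{-j}M_j\xi\|^2<\infty.$$

*Proof.* Differentiability is Rademacher's theorem. The second claim is local, so after multiplying by a cutoff we may assume that $g$ has compact support.

For $r=2^{-j}$, let $M_j$ be the Jacobian of $g*\phi_r$ at $y$. As a function of $y$, the expression inside the norm is obtained from $g$ by the Fourier multiplier
$$e^{ir\omega^\top\xi}-1-ir\,\omega^{\top}\xi\,e^{-r^2\|\omega\|^2/2}.$$
Its modulus is at most $C\min\{r^2\|\omega\|^2,1\}$. Summing over dyadic $r$ gives
$$\sum_r r^{-2}\min\{r^4\|\omega\|^4,1\}\le C\|\omega\|^2.$$
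By Plancherel's theorem, the integral of the series over $y$ is at most $C\|\nabla g\|_{L^2}^2<\infty$. ∎

**Theorem 2.** *Let $\hat X^k$ be the output of Algorithm 2.*

*(a) Under Assumptions 1 and 2, $\Gamma(\hat X^k)\le\Delta/k$ for every $k\ge1$ and every outcome of the random choices.*

*(b) Let the $h_i$ in (5) be arbitrary closed proper convex functions. For almost every $(a,b)$ for which Assumption 2 holds, the saddle point is unique, and with probability one*
$$\Gamma(\hat X^k)\le k^{-k/16}\quad\text{and}\quad\|\hat X^k-X^*\|\le k^{-k/32}\qquad\text{for all large }k.$$

*Proof.* (a) If the output is the ADMM average, apply Theorem 1(a) with $m=0$. Otherwise (10) holds. Since $\|W(u^0)\|\le R_0$, inequality (7) gives
$$\Gamma(\hat X^k)\le\rho\,\frac{R_0}{4k^2}\,(k+1)R_0\le\frac\Delta k.$$

(b) *Step 1: the excluded problems.* Apply Lemma 1 to $A_0$ and the centered balls of integer radius, and let $t\to\infty$. For $v$ outside a null set, every zero $u^*$ of $A$ then has a finite $t$ such that
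$$\|u-u^*\|\le t\|w\|\quad\text{whenever }w\in Au\text{ and }\|u-u^*\|\le1.\tag{14}$$

Next, let $Z\subset\mathbb R^N$ be the null set of points at which the conclusion of Lemma 2 fails for some block of $P_0$. Since $W_0$ is Lipschitz, $W_0(Z)$ is null. By (8), $v=W_0(u^*+a+b)$. So if $v\notin W_0(Z)$, the conclusion of Lemma 2 holds for every $P_i$ at $u_i^*$.

Fix $(a,b)$ with $v$ outside both null sets. From now on, $C$ denotes constants that depend only on this problem.

*Step 2: an error bound.* By (14), the zero $u^*$ is isolated. It is therefore unique, because the zero set is convex. Put $K=t+1$. We claim that
$$\|u-u^*\|\le K\|W(u)\|\qquad\text{whenever }\|W(u)\|<1/(K+1).\tag{15}$$

If $\|u-u^*\|\le1$, this follows from (14) applied to $Tu$. Suppose instead that $\|u-u^*\|>1$. The sequence $T^lu$ converges to $u^*$ with increments of length at most $\|W(u)\|$. Consider its first point in the unit ball around $u^*$. The distance from this point to $u^*$ exceeds $1-\|W(u)\|$, and by the first case it is at most $K\|W(u)\|$. This is a contradiction.

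The residual $\|W(u)\|$ never increases from one epoch to the next. It tends to zero, because either it is halved infinitely often or the process eventually just iterates $T$. Once (15) applies, the residual at least halves in every $\lceil4K^2\rceil$ epochs. Indeed, either some correction is accepted, or (1) and (15) apply to these plain iterations. If the process halts, then $u=u^*$, (10) eventually holds, and we are done.

*Step 3: linear models.* By Step 1 there are block-diagonal matrices $M_j$ for which
$$\beta_j^2=4^j\,\mathbb E\|P(u^*+2^{-j}\xi)-P(u^*)-2^{-j}M_j\xi\|^2\quad\text{satisfies}\quad\sum_{j\ge0}\beta_j^2<\infty.$$
Comparing two consecutive models on the smaller cube gives
$$\|M_j-M_{j+1}\|\le C(\beta_j+\beta_{j+1}).$$
Since $\beta_j\to0$, the $M_j$ converge to the Jacobian of $P$ at $u^*$. By (15), the Jacobian of $W$ at $u^*$ has an inverse of norm at most $K$. Thus $\|D(M_j)^{-1}\|\le2K$ for all $j\ge j_0$, for some $j_0\ge0$.

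Put $C_0=K\sqrt n$, and let $j(s)$ be the largest integer with $2^{-j(s)}\ge(C_0+2)s$. Call epoch $m$ *late* if $m\ge8$, if (15) applies at its start, and if $j(r)\ge j_0$. All but finitely many epochs are late. For a late epoch, define
$$M=M_{j(r)},\qquad\mathcal J_m=\{j(r),\dots,j(r\theta^p)\},\qquad\Sigma_m=\sum_{j\in\mathcal J_m}\beta_j^2,$$
$$\operatorname{err}(y)=P(y)-P(u^*)-M(y-u^*).$$
We have $|\mathcal J_m|\le C\log m$. By the Cauchy–Schwarz inequality, $\|M_j-M\|^2\le C\Sigma_m\log m$ for $j\in\mathcal J_m$.

Suppose $r\theta^p\le s\le r$ and $\|y-u^*\|_\infty\le(C_0+1)s$. The cube $y+s[-1,1]^N$ lies in $u^*+2^{-j(s)}[-1,1]^N$ and occupies at least a fixed fraction of its volume. Therefore
$$\mathbb E\|\operatorname{err}(y+s\xi)\|^2\le Cs^2\,\Sigma_m\log m.\tag{16}$$

*Step 4: one late epoch.* Condition on the past. By (15), $\|u-u^*\|\le C_0r$. So (16) with $s=r$ applies to all $p+1$ points used for the finite differences, and
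$$\mathbb E\|Q-M\|^2\le C(\Sigma_m\log m+m^{-2}).\tag{17}$$
Since $W(y)=D(M)(y-u^*)+(I-2\Pi)\operatorname{err}(y)$, each correction satisfies
$$y^{l+1}-u^*=D(Q)^{-1}(I-2\Pi)\big[(Q-M)(\tilde y^l-u^*)-\operatorname{err}(\tilde y^l)\big].\tag{18}$$

Let $c=1/(4K(C_0+\sqrt N+1))$, and call the epoch *successful* if
$$\|Q-M\|\le c\theta\quad\text{and}\quad\|\operatorname{err}(\tilde y^l)\|\le cr\theta^{l+1}\quad(l=0,\dots,p-1).$$
The matrix $I-2\Pi$ is orthogonal, so the first condition gives $\|D(Q)^{-1}\|\le4K$. Given this, the bound $\|y^l-u^*\|\le C_0r\theta^l$ and the condition on $\tilde y^l$ imply $\|y^{l+1}-u^*\|\le r\theta^{l+1}$, by (18).

Consequently (16) applies to $\tilde y^l$ whenever all the earlier conditions hold. By (16), (17) and Markov's inequality,
$$\Pr(\text{epoch }m\text{ is not successful}\mid\text{past})\le Cm^{2/3}(\Sigma_m\log m+m^{-2}).$$
In a successful epoch,
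$$\|W(y^p)\|\le\|y^p-u^*\|\le m^{-p/3}\|W(u)\|,$$
and the correction is accepted because $m\ge8$.

*Step 5: most epochs are successful.* Among late epochs, $j(r)$ is nondecreasing, and by Step 2 it grows by at least one every $\lceil4K^2\rceil$ epochs. So each $j$ lies in at most $C\log\bar m$ of the sets $\mathcal J_m$ with $m\le\bar m$. The sum of $\Sigma_m$ over late epochs $m\le\bar m$ is therefore at most $C\log\bar m$.

It follows that the expected number of unsuccessful late epochs up to $\bar m$ is at most $C\bar m^{2/3}\log^2\bar m$. Apply Markov's inequality and the Borel–Cantelli lemma along $\bar m=2^i$. Almost surely, this number is $O(\bar m^{5/6})$. After $\bar m$ epochs, then,
$$\log\|W(u)\|\le-\big(\tfrac p3-o(1)\big)\,\bar m\log\bar m.$$

By Remark 1, $k$ iterations complete at least $k/(10p)-2$ epochs. Hence
$$\log\|W(u)\|\le-\big(\tfrac1{30}-o(1)\big)k\log k,$$
and (10) holds for all large $k$. Finally, (7) and (15) give $\Gamma(P(u))\le\rho K\|W(u)\|^2$ and $\|P(u)-X^*\|\le K\|W(u)\|$. ∎

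**Remark 3.** On almost every problem, Algorithm 2 reaches gap $\epsilon$ within
$$(16+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$$
iterations as $\epsilon\to0$. The bound (4) gives $\Delta/\epsilon$.

## VI. Examples

### A. Distributed Median Problem

This example shows that Theorem 1(b) is sharp, and that the resulting bound for Algorithm 1 is sharp up to a logarithmic factor.

**Proposition 1.** *Let $n\ge2$, $p\ge1$ and $0<\delta\le1/10$, and let $R/\sigma$ be sufficiently large in terms of these. Take $h_i(x)=\rho\Lambda\|x\|_1$ with $\Lambda=R/(2\sqrt{np})$, and $u^0=0$. In the setting of Theorem 1(b), the following hold together with probability at least $\delta$:*

- *$R_0\le R$ and $\kappa\ge\sqrt{np}\,R/(300\sigma\delta)$.*
- *The first $\lfloor\sqrt{np}\,R/(2000\sigma\delta)\rfloor$ iterates of ADMM, and those of Algorithm 1, are at distance at least $\Lambda/2$ from $u^*$.*

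*Proof.* In a given coordinate, order the nodes so that the kinks $c_i=-b_i$ increase. Put $m=\lceil n/2\rceil$ and $g=c_{m+1}-c_m$.

Markov's inequality gives $\Pr(c_m<-\sigma)\le2\Phi(-1)<1/3$. Given $c_m\ge-\sigma$, the $\lfloor n/2\rfloor\ge n/3$ larger kinks are the order statistics of independent variables with hazard rate at least $0.28/\sigma$. Hence
$$\Pr(g\le x)\ge\tfrac23\big(1-e^{-nx/(11\sigma)}\big).$$
For $x=100\sigma\delta/(np)$ this is at least $3\delta/p$. So some coordinate has $g\le x$ with probability at least $1-e^{-3\delta}\ge2\delta$. For large $R/\sigma$, all entries of $a$ and $b$ have modulus at most $\Lambda/(100n)$ with probability at least $1-\delta$. Assume both events.

In each coordinate, a zero of $A$ has the form $u_i^*=x^*+\Lambda s_i-a_i$. Here $s_i$ is a subgradient of $|\cdot|$ at $x^*-c_i$, and $\sum_is_i=\sum_ia_i/\Lambda$. This sum is almost surely nonzero and has modulus at most $0.01$. The solution is therefore unique, with
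$$x^*\in\{c_m,c_{m+1}\},\qquad s_m-s_{m+1}\ge0.99.$$
Since all but one of the $s_i$ equal $\pm1$, we also get $0.99\Lambda\le R_0\le R$.

Now work in a coordinate with $g\le x$. Move nodes $m$ and $m+1$ to their own kinks, decrease $s_m$ by $1/2$, and increase $s_{m+1}$ by $1/2$. By (6), this gives a pair $w\in Au$ with
$$\|w\|\le g,\qquad\Lambda/\sqrt2\le\|u-u^*\|\le0.71\Lambda.$$
Thus $\kappa\ge\Lambda/(\sqrt2g)$, which proves the first claim.

For the second claim, consider the affine function
$$d(u)=(u_m+a_m-c_m)-(u_{m+1}+a_{m+1}-c_{m+1}).$$
The value $P_i(u_i)-c_i$ is the soft threshold of $u_i+a_i-c_i$. Hence $W(u)_m-W(u)_{m+1}=\vartheta d(u)-g$ for some $\vartheta\in[0,1]$. Applying $T$ or $I-2W$ thus increases $|d|$ by at most $2g$, and convex combinations do not increase its maximum.

We have $|d(0)|\le0.02\Lambda$ and $d(u^*)\ge0.99\Lambda$. During the first $\Lambda/(10g)$ updates, $|d|\le0.22\Lambda$. The distance to $u^*$ is then at least $0.77\Lambda/\sqrt2>\Lambda/2$. ∎

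### B. Smooth Costs with Detail at Every Scale

This example shows that the order of the exponent in Theorem 2 cannot be improved.

**Theorem 3.** *Fix $n\ge2$ and $p,q\ge1$. Consider any algorithm, possibly randomized, that knows $(a,b)$ and communicates freely. Suppose it accesses the costs only through at most $q$ gradient or proximal evaluations per node and iteration, with arbitrary step sizes. Then there are $\frac12$-strongly convex functions $h_i$ with $\frac32$-Lipschitz gradients such that, for almost every $(a,b)$, its outputs satisfy with probability one*
$$\Gamma(\hat X^k)\ge k^{-40qk}\qquad\text{for all large }k.$$

*Proof.* Let $\eta_j=(j+10)^{-2}$, $\ell_0=1$ and $\ell_{j+1}=\eta_j^3\ell_j$. Then $\log(1/\ell_j)=(6+o(1))\,j\log j$. Let $\mathcal D_j$ be the family of open intervals between consecutive points of the grid $\ell_j\mathbb Z$.

With independent amplitudes $\omega_{i,I}$, uniform in $[-1,1]$, define for $i=1,2$
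$$\varphi_i(x)=x+\sum_{j\ge0}\eta_j\sum_{I\in\mathcal D_j}\omega_{i,I}\operatorname{dist}(x,\mathbb R\setminus I).$$
All slopes of $\varphi_i$ lie in $[\frac12,\frac32]$. Take $h_i=\frac12\|\cdot\|^2$, except that for $i=1,2$ the term in the first coordinate is replaced by a primitive of $\varphi_i$.

Draw $(a,b)$ from the standard Gaussian distribution. By Fubini's theorem, it suffices to prove the bound almost surely over all the randomness. From now on we consider only the first coordinate. The solution $x^*$ is the root of
$$\chi(x)=\varphi_1(x+b_1)+\varphi_2(x+b_2)+\sum_{i\ge3}(x+b_i)-\rho\sum_ia_i,$$
and the slopes of $\chi$ lie in $[1,n+1]$.

An evaluation at node $i\in\{1,2\}$ chooses $\alpha\ge0$ and $y$. It reveals the solution $x$ of $x+\alpha\varphi_i(x+b_i)=y$, together with $\varphi_i(x+b_i)$. Treat each output of node 1 as one more evaluation with $\alpha=0$. List the revealed points as $x_{(1)},x_{(2)},\dots$; there are at most $3q$ per iteration. Let $t_j$ be the first index $t$ with $|x_{(t)}-x^*|\le\ell_j$, or $\infty$ if there is none.

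Fix $j$. Let $\mathcal G_j$ be the event that both $x^*+b_1$ and $x^*+b_2$ are farther than $8\eta_j\ell_j$ from $\ell_j\mathbb Z$. Given the amplitudes and $b$, the density of $x^*$ is bounded by a fixed multiple of a translate of a fixed Gaussian density. Hence $\Pr(\mathcal G_j^c)=O(\eta_j)$.

Let $\tilde x$ be the root obtained by deleting all levels from $j$ on. Then $|\tilde x-x^*|\le2\eta_j\ell_j$. Let $I_i$ be the leftmost interval of $\mathcal D_j$ whose closure contains $\tilde x+b_i$. On $\mathcal G_j$, it also contains $x^*+b_i$.

The intervals $I_1,I_2$ depend only on $(a,b)$ and the levels below $j$. So, conditionally on all other randomness, $\omega_{1,I_1}$ and $\omega_{2,I_2}$ are independent and uniform.

Let $\tau$ be the first evaluation with $x_{(\tau)}+b_i\in I_i$, where $i$ is the node evaluated. The amplitude $\omega_{i,I_i}$ does not affect $\varphi_i$ outside $I_i$. By monotonicity, it affects neither whether an evaluation lands in $I_i$ nor the answer when it does not. Thus $\tau$, and the request made at that time, do not depend on the two amplitudes.

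Suppose $\tau<\infty$ and that this request goes to node 1; the other case is symmetric. Condition also on $\omega_{1,I_1}$, which fixes $x_{(\tau)}$. If $\mathcal G_j$ holds and $|x_{(\tau)}-x^*|\le\ell_{j+1}$, then
$$\operatorname{dist}(x_{(\tau)}+b_2,\mathbb R\setminus I_2)\ge\eta_j\ell_j\quad\text{and}\quad|\chi(x_{(\tau)})|\le(n+1)\ell_{j+1}.$$
The first condition does not involve $\omega_{2,I_2}$. When it holds, $\chi(x_{(\tau)})$ is affine in $\omega_{2,I_2}$ with slope at least $\eta_j^2\ell_j$. The second condition then has probability at most $(n+1)\eta_j$.

On $\mathcal G_j$ we have $t_j\le\tau\le t_{j+1}$. Therefore $\Pr(t_j=t_{j+1}<\infty)=O(\eta_j)$, which is summable. By the Borel–Cantelli lemma, there is almost surely a $j_1$ with $t_j\ge j-j_1$ for all $j$.

The output of node 1 at iteration $k$ is therefore at distance more than $\ell_{3qk+j_1+1}$ from $x^*$. Strong convexity gives
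$$\Gamma(\hat X^k)\ge\tfrac14\ell_{3qk+j_1+1}^2=\exp\big(-(36q+o(1))\,k\log k\big).\qquad∎$$

## VII. Conclusions and Future Directions

### A. Conclusions

Under the assumptions that give the rate $O(1/k)$ in [1], the same algorithm converges linearly on almost every problem, and its condition number obeys a sharp polynomial tail bound. Randomized Newton corrections preserve the worst-case guarantee and the number of communication rounds per iteration. They improve the almost-everywhere rate to $k^{-\Theta(k)}$, which is optimal up to the constant in the exponent.

### B. Future Directions

For unmodified ADMM, our iteration bound is quadratic in $\sqrt{np}\,R/(\sigma\delta)$, while Proposition 1 gives only a linear lower bound. We have not closed this gap. It also remains open to bound the iteration at which the superlinear phase begins, and to find the best constant in its exponent.
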